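# One bit per spin: the counting bound for structure estimation in Ising models is attained

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact recovery of an Erdős–Rényi graph with $p$ nodes and average degree $c$ from $n$ samples of an Ising model on it. Anandkumar, Tan, Huang and Willsky showed by counting that about $\frac c2\log_2p$ samples are necessary for any choice of potentials, while their algorithm needs order $c^2\log p$. We show that the lower bound cannot be improved, even by a constant factor. When $c\ge\log^7p$ and $\log c=o(\sqrt{\log p})$, we construct potentials under which $(1+o(1))\frac c2\log_2p$ samples suffice. The model is a low-temperature spin glass, with a vanishing fraction of the nodes used to pin a different set of spins in each sample. We also give a matching strong converse, which strictly improves the counting bound when $c$ is bounded.

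*Key words:* Ising models, graphical model selection, sharp threshold, spin glasses.

## 1. Introduction

Structure estimation asks for the graph of a Markov random field, given independent samples from it. The simplest obstruction comes from counting: $n$ samples of $p$ binary variables consist of $np$ bits, and cannot identify a graph with more entropy than that. For the ensemble $\mathcal G_{\rm ER}(p,c/p)$ with $c=p^{o(1)}$, Anandkumar, Tan, Huang and Willsky [1, Theorem 4] obtain in this way the necessary condition
$$n\ge(1-o(1))\,\frac c2\log_2p,\tag{1}$$
whatever the potentials. The best guarantee for their algorithm is of order $c^2\log p$.

One would expect (1) to be loose. For equality, a sample must be nearly uniform when the graph is unknown, have almost no entropy when the graph is known, and repeat nothing that the other samples reveal. A high-temperature model fails the second requirement. A model concentrated near a few ground states fails the third. In this paper we construct Ising models that meet all three.

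### 1.1. Summary of results

Our main result, Theorem 1, gives an Ising model for every graph and an estimator that recovers the graph exactly from $(1+\delta)\frac c2\log_2p$ samples, for any $\delta>0$. It covers every polylogarithmic degree $c\ge\log^7p$. Thus each observed spin can carry almost a full bit about the graph.

Theorem 2 is a strong converse with the same constant. It also shows that (1) can be raised by the factor $1/(1-e^{-c})$, so the bound is attainable only when $c\to\infty$.

Theorem 1 is an existence result about the limit of lower bounds. The potentials are designed, the estimator knows the design, and it is not computationally efficient.

### 1.2. Related work

Counting bounds for bounded-degree graphs are due to Bresler, Mossel and Sly [2] and to Santhanam and Wainwright [17]. Larger lower bounds are known for particular potentials [17, 18, 19]. For instance, [19] treats uniform ferromagnets on dense Erdős–Rényi graphs. These results do not decide whether a bound valid for all potentials can exceed (1).

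General-purpose estimators [13, 20] have sample complexity exponential in the total absolute potential at a node. This dependence is avoided for random signs in [10, 3]. The result of Chandrasekaran and Klivans [3] is the closest upper bound known to us; see Section 3.5.

Our proof borrows several ideas.

- Successive decoding with unequal powers comes from superposition coding [8, 12].
- Simulating one variable by a ferromagnetic chain is minor embedding [6], and we drive these variables by pairwise independent sampling [7].
- The comparison of diluted and Gaussian spin glasses follows the approach of [11, 9].
- The observation that gauge symmetry forces the Fourier expansion of a correlation onto long paths is due to Chatterjee [4]. Chen, Kim and Sen [5] applied it to diluted models.

In [4, 5] the couplings are perturbed. Our samples all share the same couplings, so we prove a version in which spins are pinned instead, for products of up to $p^{1-o(1)}$ spins.

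## 2. System model

### 2.1. Notation

Logarithms are natural unless marked, $\omega=\log\log p$, and a.a.s. means with probability tending to one. For $e=(i,j)\in[N]^2$ put $x_e=x_ix_j$, and call $e$ a loop if $i=j$. We write $\mathrm{Av}_e$ for the average over $[N]^2$, and $\|u\|^2=\mathrm{Av}_e\,u_e^2$. Implicit constants may depend on the fixed parameters of the construction, but not on $p$.

### 2.2. Ising models

An Ising model with graph $G$ is a distribution
$$P(z)\propto\exp\Big(\sum_{\{i,j\}\in G}J_{ij}z_iz_j+\sum_ih_iz_i\Big),\qquad z\in\{\pm1\}^p,$$
with real potentials and $J_{ij}\neq0$ on every edge. A *potential rule* assigns such a model $P_G$ to each graph $G$ on $[p]$. We draw $G\sim\mathcal G_{\rm ER}(p,c/p)$ and then $n$ independent samples from $P_G$. Error probabilities refer to both draws.

### 2.3. Pinned spin glasses

We set aside a set $V_0$ of $(1+o(1))p/(\omega\log p)$ *control nodes*; the exact number is given in Section 6. The remaining nodes form the *bulk* $[N]$. Put
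$$m=\Big\lfloor(1-\log^{-2}p)\binom N2\frac cp\Big\rfloor,$$
so that $m\sim pc/2$ and $2m/N\le c$.

Let $\xi_t=(e_t,s_t)$, $t\ge1$, be independent and uniform in $[N]^2\times\{\pm1\}$, and put $\xi=(\xi_1,\dots,\xi_m)$. We couple $\xi$ with $G$ as follows. Draw $M\sim\mathrm{Bin}(\binom N2,c/p)$, and let the bulk edges be the first $M$ distinct unordered pairs among the nonloop $e_t$. Draw the edges meeting $V_0$ independently. A.a.s. $M\ge m$, and then every nonloop pair in $\xi$ is an edge of $G$.

Fix $\varepsilon\in(0,1/10]$ and $b>0$. Deterministic positive weights $w_1,\dots,w_m$ are *admissible* if
$$\sum_tw_t^2=bN,\qquad\min_tw_t=\Omega(c^{-1/2}),\qquad w:=\max_tw_t=O(c^{-1/2}\log p).$$
Put $\tau_t=N^{-1}\sum_{u\le t}w_u^2$ and $J=\sum_tw_ts_t\mathbf 1_{e_t}\in\mathbb R^{N\times N}$. Partial sums are written $J_{\le t}$ and $J_{>t}$.

The *pinning* $\zeta\in\{0,\pm1\}^N$ is independent of $\xi$. Its coordinates are independent, and take each of the values $\pm1$ with probability $\varepsilon/2$. Let $A$ be its support, and call $(\zeta,x)$ *consistent* if $x_A=\zeta_A$. Let $X\in\{\pm1\}^N$ be drawn from
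$$P_{J,\zeta}(x)\propto\exp\Big(\sum_eJ_ex_e\Big)\mathbb I\{x_A=\zeta_A\}.$$
We write $\langle\cdot\rangle$ for expectation under $P_{J,\zeta}$. For $f=f(\xi,\zeta,X)$ we write $\bar f=\mathbb E[f\mid\xi]$.

With $\mathcal F_t=\sigma(\zeta,X,\xi_{\le t})$, define
$$Q_t(x)=\mathbb E[P_{J,\zeta}(x)\mid\zeta,\xi_{\le t}],\qquad D_e=X_e-\langle x_e\rangle,$$
$$U_{t,e}=\mathbb E[D_e\mid\mathcal F_t],\qquad Y_{(i,j)}=X_i\zeta_j.$$
We call $U$ and $Y$ the *scores*. The array $U_t$ is a martingale with entries in $[-2,2]$. It can be computed from $(\zeta,X)$ once $\xi_{\le t}$ is known.

## 3. Method and guarantees

### 3.1. Assumptions

**(A1)** *Average degree:* $c\ge\log^7p$ and $\log c=o(\sqrt{\log p})$.

**(A2)** *Sample size:* $n=\lceil(1+\delta)\frac c2\log_2p\rceil$ for a fixed $\delta>0$.

Assumption (A1) is in force everywhere except in Section 4.

### 3.2. Attainability of the counting bound

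**Theorem 1 (Exact recovery at the counting bound).** *Under (A1) and (A2), there are a potential rule and a deterministic estimator $\widehat G$ such that*
$$\lim_{p\to\infty}P[\widehat G\ne G]=0.$$

The proof is in Section 10.

**Remarks.**

1. *Larger alphabets.* For an alphabet $\mathcal X$, the bound in [1] is (1) divided by $\log_2|\mathcal X|$. It is also attained when $|\mathcal X|=2^k$. Indeed, $k$ independent copies of our model form a pairwise model on $G$, and one of its samples is $k$ Ising samples.

2. *The potentials cannot simply store the graph.* On a fixed graph with $O(pc)$ edges, the sufficient statistic takes $(n+1)^{O(pc)}$ values. Varying the potentials there conveys only $O(pc\log n)=o(pc\log p)$ bits. The positions of the edges must do almost all the work.

3. *Size of the potentials.* All but a vanishing fraction of our edge potentials have order $c^{-1/2}$, far above the threshold $J^*\approx1/c$ of [1]. The others can be very large or very small.

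*Proof outline.* (i) The control nodes simulate the random pinning. (ii) At low temperature, revealing $\xi$ removes almost all the entropy of $X$, and we choose weights that divide this information evenly among the edges. (iii) Pinning makes the scores of almost all nonedges nearly unbiased, even though all samples share the same couplings. The edges can then be found class by class, up to a list of possibilities. (iv) The random order of the edges in $\xi$ singles out the true graph in this list.

### 3.3. Properties of the pinned model

The following lemmas are proved in Sections 6–9. The weights are assumed admissible.

**Lemma 1 (Realization).** *Let $\varepsilon=2\alpha(1-\alpha)$, where $\alpha$ is a negative power of two. There is a fixed set $\mathcal R$ of $e^{o(m)}$ maps from $\{\pm1\}^p$ to consistent pairs with the following property. Take any family, depending on $\xi$, of at most $p^3$ functions $f(\zeta,x)$ bounded by $4$. Then a.a.s. there are an Ising model with graph $G$ and a map $\Theta\in\mathcal R$ such that a sample $Z$ from the model satisfies*
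$$|\mathbb E_Zf(\Theta(Z))-\bar f|\le\frac2{\omega\sqrt c}\qquad\text{for every }f\text{ in the family}.$$

**Lemma 2 (Information profile).** *Let $b=b(\varepsilon)$ be large enough. Every sequence $p\to\infty$ has a subsequence along which the following holds. There is a convex, nondecreasing, $2$-Lipschitz function $\phi$ on $[0,b]$, with $\phi(b)-\phi(0)\ge\log2-2\varepsilon$, such that for all admissible weights*
$$\max_t\mathbb E\,\big|N^{-1}\log Q_t(X)-\phi(\tau_t)\big|\to0.$$

From now on we work along such a subsequence. This suffices for Theorem 1, because the optimal error probability tends to zero if it does so along a subsequence of every sequence.

**Lemma 3 (Scores of nonedges).** *For each $t=t(p)$, a.a.s. there is a set $\mathcal B$ of at most $N/c$ nodes such that all but $p^{1+o(1)}$ of the pairs $e$ avoiding $\mathcal B$ satisfy $|\bar U_{t,e}|\le4/c$.*

**Lemma 4 (Scores of edges).** *Suppose $\tau_{t_0}\to\theta\in(0,b)$ and $\phi$ is differentiable at $\theta$. Put $\ell_t=\log(1+w_ts_tU_{t_0,e_t})$. There are functions $\Psi$ and $\Phi$ of $\xi$ such that, uniformly in $t>t_0$,*
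$$\mathbb E\Big(\frac{s_t\bar Y_{e_t}}{w_t}-\Psi\Big)^2+\mathbb E\Big(\frac{\bar\ell_t}{w_t^2}-\Phi\Big)^2=O(\log^{-3}p).\tag{2}$$
*Moreover, $\Phi\to\phi'(\theta)$ in probability. The function $\Psi$ does not depend on $t_0$, and a.a.s. $\kappa\le\Psi\le1$, where $\kappa=\frac{\varepsilon}{10}\operatorname{sech}^2(16\sqrt b)$.*

### 3.4. The potentials and the estimator

Choose $\varepsilon$ of the form required in Lemma 1, so small that
$$(1+\delta)(1-\varepsilon)(1-3\varepsilon/\log2)\ge1+\delta/2.$$
Take $b$ and $\phi$ from Lemma 2. By Riemann sums, there are points $0<\theta_1<\dots<\theta_{k_*}<\theta_{k_*+1}=b$ such that the derivatives $v_k=\phi'(\theta_k)$, $k\le k_*$, exist and are positive, and
$$I:=\sum_{k\le k_*}v_k(\theta_{k+1}-\theta_k)\ge\log2-3\varepsilon.$$

Put $C_0=200/\kappa^2$, $H=\lceil30C_0\rceil$ and $m_0=\lceil m/\log^2p\rceil$. Split the indices $t>m_0$ into consecutive *classes* $k=1,\dots,k_*$ of sizes
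$$m_k\sim mv_k(\theta_{k+1}-\theta_k)/I.$$
Split each class into $H$ *groups* whose sizes differ by at most one. Group $(k,l)$ receives the weight given by
$$w_{k,l}^2=\frac{NI}{mv_k}\Big(1+\varepsilon\,\frac{2l-H-1}H\Big),\qquad1\le l\le H.$$
The first $m_0$ indices receive a common weight, chosen so that $\sum_tw_t^2=bN$. Its square is asymptotic to $\theta_1N/m_0$, so the weights are admissible.

Let $t_k$ be the last index before class $k$. Then $\tau_{t_k}\to\theta_k$. Also $w_{k,l}=O(c^{-1/2})$, and
$$w_{k,l}\ge\frac1{2\sqrt c},\qquad nw_{k,l}^2v_k\ge(1+\delta/2)\log p.\tag{3}$$

**The rule.** Independently for each graph $G'$, draw $\xi(G')$ from the conditional law of $\xi$ given $G=G'$. Let $P_{G'}$ be the model supplied by Lemma 1 for the functions $Y_e$, $U_{t_k,e}$ and $U_{t_k,e}^2$. If there is no such model, use any Ising model with graph $G'$. At the end of the proof we fix one realization of these draws.

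**Candidates.** Choose a constant $0<\gamma\le\kappa/4$ such that $2\gamma/\sqrt c<\kappa|w_{k,l}-w_{k,l'}|$ whenever $l\ne l'$. A *hint* consists of a map $\Theta\in\mathcal R$, a set $\mathcal B\subset[N]$, and a multiple $\psi\in[\kappa,1]$ of $1/p$.

Given a hint and a proposed sequence $\xi'$, apply $\Theta$ to the $a$th sample. Compute its scores $Y^a_e$ and $U^a_{t_k,e}$, using $\xi'_{\le t_k}$. Let $\mathcal C_{k,l}$ consist of the pairs $(e,s)$ such that $e$ avoids $\mathcal B$ and
$$\sum_{a=1}^n\log(1+w_{k,l}\,s\,U^a_{t_k,e})\ge(1+\delta/4)\log p,\tag{4}$$
$$\Big|\frac sn\sum_{a=1}^nY^a_e-\psi w_{k,l}\Big|\le\frac\gamma{\sqrt c}.\tag{5}$$

> **Algorithm 1 (Successive list decoding).** Form the list $\mathcal L$ of all $(G',\xi')$ such that, for some hint:
>
> (L1) $\sum_l|\mathcal C_{k,l}|\le C_0m$ for each $k$.
>
> (L2) For all but $m/\log^2p$ indices $t>m_0$, the entry $\xi'_t$ is in the candidate set of its group.
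>
> (L3) $G'$ has at least $m$ bulk edges, and consists of the nonloop pairs of $\xi'$ and at most $3m/(\omega\log p)$ further edges.
>
> Output the graph $G'$ with $(G',\xi(G'))\in\mathcal L$ if there is exactly one. Otherwise output the empty graph.

### 3.5. Comparison with previous results

Under its correlation decay assumption, [1] guarantees recovery from order $c^2\log p$ samples at best. For maximum degree $\Delta$ and random potentials $\pm\beta/\sqrt{\Delta+1}$, the guarantee in [3] is
$$\exp\big(O(\beta^2+\beta\sqrt{\log p})\big)\cdot O\big(\Delta\beta^{-2}\log(p/\beta)\big).$$
Under (A1), optimizing over $\beta$ gives $O(c\log^2p)$. Both methods run in polynomial time and need no designed potentials. Theorem 1 gives up these features, and determines both the order and the constant of the least possible sample size.

## 4. Necessary conditions for graph estimation

The strong converse in [1, Theorem 3] has an unspecified constant. A small refinement of the same counting argument gives the following.

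**Theorem 2 (Strong converse).** *Let $c=p^{o(1)}$ be bounded away from zero, and fix $\delta\in(0,1)$. If*
$$n\le(1-\delta)\frac{c\log_2p}{2(1-e^{-c})},$$
*then $P[\widehat G\neq G]\to1$ for every potential rule and every estimator.*

*Proof.* Let $\mathcal T$ be the set of graphs with at least $(1-\delta/4)pc/2$ edges and at most $a=(1+\delta/4)(1-e^{-c})p$ nonisolated nodes. A.a.s. $G\in\mathcal T$, and
$$P[\widehat G=G\in\mathcal T]\le(c/p)^{(1-\delta/4)pc/2}\sum_{z^n}\max_{G'\in\mathcal T}P_{G'}^{\otimes n}(z^n).$$
Suppose node $i$ takes the value $+1$ in $k_i$ of the samples. If $S$ is the set of isolated nodes of $G'$, then $P_{G'}^{\otimes n}(z^n)\le\prod_{i\in S}\binom n{k_i}^{-1}$. Summing over $S$ and $z^n$ bounds the displayed sum by $2^p2^{na}(n+1)^p$. The logarithm of the whole bound is therefore at most $-(\delta/2-o(1))\frac{pc}2\log p$. ∎

## 5. Conclusion

Under (A1), the least sample size at which some Ising model reveals an Erdős–Rényi graph is $(1+o(1))\frac c2\log_2p$. Any improvement of (1) in this range must restrict the potentials or the estimator. We have not determined the threshold for degrees outside (A1), or whether an efficient estimator can reach it.

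---

# Supplement: proofs

## 6. Realization: proof of Lemma 1

**Wires.** Let $R=\lceil\omega^2\sqrt c\log p\rceil$, let $q\in[c,2c)$ be a power of two, and put $W=Rq+2Rq^2=p^{o(1)}$. Take
$$|V_0|=W\lfloor p/(W\omega\log p)\rfloor.$$
The graph $G[V_0]$ contains the union of two independent random graphs with edge probability $c/(2p)$. A random graph on $k$ nodes whose average degree is much larger than $\log k$ is a.a.s. Hamiltonian [15]. Cut a Hamilton path of the first graph into $W$ equal segments, called *wires*. Each wire has $p^{1-o(1)}$ nodes, so a.a.s. the second graph has an edge between every two wires.

Label $Rq$ wires, the *selectors*, by $(r,a)\in[R]\times\mathbb F_q$. Label the others, the *outputs*, by $(r,\sigma,\pi)$, where $r\in[R]$, $\sigma\in\{+,-\}$, and $\pi$ is one of the $q^2$ affine functions on $\mathbb F_q$. The outputs with a given $(r,\sigma)$ form a *block*.

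The expected number of neighbors of a bulk node in a block is asymptotic to
$$\frac{\sqrt c}{2\omega^3\log^2p}\gg\log p.$$
So a.a.s. every bulk node $i$ has a neighbor in every block. Choose one, $v(i,r,\sigma)$, uniformly; if there is none, choose uniformly in the block. The affine labels $\pi_{i,r,\sigma}$ of the chosen nodes are independent, uniform, and independent of $\xi$.

**The model.** Write $y_v=(1+z_v)/2$ for $v\in V_0$, let $x$ be the bulk part of $z$, and put
$$\zeta_i(z)=\sum_{r\le R}\big(y_{v(i,r,+)}-y_{v(i,r,-)}\big).$$
Set $\Theta(z)=(\zeta(z),x)$ if this is a consistent pair, and $\Theta(z)=(0,x)$ otherwise. The table $v$ determines $\Theta$, so there are at most $p^{2RN}=e^{o(m)}$ such maps.

Fix $S_0\subset\mathbb F_q$ of size $\alpha q$. We give $z$ a weight whose logarithm is the sum of four terms.

1. The term $-K_1\sum(y_v-y_{v'})^2$, summed over path edges inside wires.
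2. The term $-K_2$ times the sum of the squared residuals of the following linear equations in the wire values. The selector values $u_{r,a}$ sum to one, and output $(r,\sigma,\pi)$ equals $\sum_a\mathbb I\{\pi(a)\in S_0\}u_{r,a}$. Each product of two different wire values is placed on an edge joining the two wires.
3. The term $\sum_eJ_ex_e+K_3\sum_i\zeta_i(z)x_i$.
4. The term $\sum_{r,a}h_{r,a}u_{r,a}$.

Up to a constant, all these terms are node potentials or potentials on edges of $G$.

Let $K_1\to\infty$ and then $K_2\to\infty$. Only $Rq$ control states survive, one for each selector. In state $(r,a)$ the pinning is
$$\zeta^{r,a}_i=\mathbb I\{\pi_{i,r,+}(a)\in S_0\}-\mathbb I\{\pi_{i,r,-}(a)\in S_0\}.$$
Choose $h_{r,a}$ to be minus the logarithm of the partition function of term 3 in that state. The surviving states are then equally likely. As $K_3\to\infty$, the conditional law of $x$ tends to $P_{J,\zeta^{r,a}}$.

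Choose finite values of $K_3$, $K_2$ and $K_1$, in that order, and perturb any zero edge potentials slightly. We obtain an Ising model with graph $G$ for which the law of $\Theta(Z)$ is within $1/p$ in total variation of this limiting mixture.

**Accuracy.** Over the choice of labels, each $\zeta^{r,a}$ has the law of $\zeta$. These vectors are pairwise independent in $a$, and the families for different $r$ are independent. For a given $f$, the variables
$$q^{-1}\sum_a\langle f\rangle_{J,\zeta^{r,a}}-\bar f,\qquad r\le R,$$
are therefore independent and centered, are bounded by $8$, and have variance at most $16/c$. Put $u=1/(\omega\sqrt c)$. By Bernstein's inequality, their average exceeds $u$ in absolute value with probability at most $2e^{-Ru/6}\le2p^{-\omega/6}$. A union bound over $f$ completes the proof. ∎

## 7. The information profile: proof of Lemma 2

Call a positive function $F$ on $\mathbb R^{N\times N}$ *regular* if all its partial derivatives of order at most four are bounded in absolute value by an absolute constant times $F$.

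For consistent $(\zeta,x)$, the function $K\mapsto P_{K,\zeta}(x)$ is regular. Indeed, the first derivatives of its logarithm are $x_e-\langle x_e\rangle$, and the higher ones are, up to sign, cumulants of $\pm1$ variables. Averages of translates of a regular function are regular with the same constant. The powers $F^{1+\lambda}$ with $|\lambda|\le1/2$ are also regular.

### 7.1. Revealing one edge

For fixed consistent $(\zeta,x)$ let $F_t(K)=\mathbb E\,P_{K+J_{>t},\zeta}(x)$. By Bayes' formula, at $x=X$,
$$Q_t(X)=F_t(J_{\le t}),\qquad U_{t,e}=\partial_e\log F_t(J_{\le t}).$$
The function $F_{t-1}$ is the average of $F_t(\,\cdot+w_ts\mathbf 1_e)$ over $(e,s)$. Hence
$$F_{t-1}=(1+O(w_t^2))F_t,\qquad\partial_e\log F_{t-1}=\partial_e\log F_t+O(w_t).$$
It follows that
$$L_t:=Q_t(X)/Q_{t-1}(X)=1+w_ts_tU_{t-1,e_t}+O(w_t^2).\tag{6}$$

Given $\mathcal F_{t-1}$, the variable $\xi_t$ has density $L_t$ with respect to the uniform law. Expanding $L\log L$ at $1$ gives
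$$\mathbb E[\log L_t\mid\mathcal F_{t-1}]=\tfrac12w_t^2\|U_{t-1}\|^2+O(w_t^3).\tag{7}$$
By the symmetry of the signs, $Q_0$ is uniform on the configurations consistent with $\zeta$. Therefore
$$\frac1N\mathbb E\log Q_t(X)=-(1-\varepsilon)\log2+\frac1{2N}\sum_{u\le t}w_u^2\,\mathbb E\|U_{u-1}\|^2+o(1).\tag{8}$$
Here $\mathbb E\|U_u\|^2$ is nondecreasing in $u$ and at most $4$.

### 7.2. Gaussian comparison

Let $\Gamma$ have independent $\mathcal N(0,1/N)$ entries. For regular $F$, put $F^v(K)=\mathbb EF(K+\sqrt{v/N}\,\Gamma)$. The heat equation $\partial_vF^v=\frac12\mathrm{Av}_e\,\partial_e^2F^v$ shows that the first two $v$-derivatives are $O(F^v)$. So for small $u$, both $F^{u^2}(K)$ and the average of $F(K+us\mathbf 1_e)$ over $(e,s)$ equal
$$F(K)+\tfrac12u^2\,\mathrm{Av}_e\,\partial_e^2F(K)+O(u^4)F(K).$$
Replacing the entries of $\xi$ one at a time by Gaussian arrays thus changes expectations of regular functions by a factor $\exp O(\sum_tw_t^4)=e^{o(N)}$. Changing $v$ by $o(N)$ also costs a factor $e^{o(N)}$.

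Put $g_{\tau,\zeta}(x;K)=\mathbb E\,P_{K+\sqrt{b-\tau}\,\Gamma,\zeta}(x)$, and let $\tau\in[0,b]$ satisfy $\tau=\tau_t+o(1)$. Replace first $J_{>t}$ and then $J_{\le t}$. For $|\lambda|\le1/2$ we get
$$\mathbb E[Q_t(X)^\lambda\mid\zeta]=\sum_x\mathbb E[Q_t(x)^{1+\lambda}\mid\zeta]=e^{o(N)}\sum_x\mathbb E\,g_{\tau,\zeta}(x;\sqrt\tau\,\Gamma)^{1+\lambda}.$$

Multiplying the Gaussian entries by $x_e$ shows that each of the $2^{N-|A|}$ nonzero terms equals the term with $(\zeta,x)=(\mathbf 1_A,\mathbf 1)$. That term depends only on $|A|$. It increases with $A$, because pinning more spins reduces the partition function.

Let $a=\lceil\varepsilon N+N^{2/3}\rceil$ and $g(\Gamma)=g_{\tau,\mathbf 1_{[a]}}(\mathbf 1;\sqrt\tau\,\Gamma)$. Let $\nu$ be the law of $\Gamma$ tilted by the probability density $2^{N-a}g$. On the a.a.s. event $\big||A|-\varepsilon N\big|\le N^{2/3}$, we obtain
$$\mathbb E[Q_t(X)^\lambda\mid\zeta]\le e^{o(N)}\,\mathbb E_\nu g^\lambda.\tag{9}$$

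### 7.3. Concentration

We use two classical facts.

- Marginals of log-concave functions are log-concave [16].
- If $\nu$ has a log-concave density with respect to standard Gaussian measure and $f$ is $L$-Lipschitz, then $\mathbb E_\nu e^{\lambda(f-\mathbb E_\nu f)}\le e^{\lambda^2L^2/2}$ [14, Section 5.1].

The function $\log P_{K,\zeta}(x)$ is concave in $K$, so $g$ is log-concave. As a function of the standard Gaussian array $\sqrt N\,\Gamma$, the function $\log g$ has $N^2$ partial derivatives, each at most $2\sqrt{b/N}$ in absolute value. With $\phi_N(\tau)=N^{-1}\mathbb E_\nu\log g$, we get
$$\mathbb E_\nu g^\lambda\le\exp\big(\lambda N\phi_N(\tau)+2b\lambda^2N\big).$$
By (9) and Markov's inequality with small $\lambda$ of either sign,
$$N^{-1}\log Q_t(X)-\phi_N(\tau)\to0\quad\text{in probability}.\tag{10}$$
This holds for any sequences $t$ and $\tau$ with $\tau-\tau_t\to0$.

The convergence also holds in $L^1$. Indeed, $Q_t\le1$ and $P[-\log Q_t(X)>N\log2+u]\le e^{-u}$. Also, by sign symmetry, $-N\phi_N(\tau)$ is the expected entropy of $g_{\tau,\mathbf 1_{[a]}}(\,\cdot\,;\sqrt\tau\,\Gamma)$, so $\phi_N$ is bounded.

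Apply (8) and (10) with equal weights. They show that $\phi_N$ is uniformly within $o(1)$ of a convex, nondecreasing, $2$-Lipschitz function starting at $-(1-\varepsilon)\log2$. Hence a subsequence converges uniformly to such a function $\phi$. Since $\phi_N$ does not depend on the weights, (10) gives the asserted convergence for all admissible weights.

It remains to bound $\phi(b)$. In $P_{\sqrt b\,\Gamma,\mathbf 1_{[a]}}$, a free spin $i$ receives from the pinned spins an independent Gaussian field $h$ of variance at least $2\varepsilon b$. Given all other couplings, its mean is $\tanh(h+h_0)$ for some $h_0$. With $\mathcal H$ the binary entropy, its expected entropy is thus at most
$$(4\pi\varepsilon b)^{-1/2}\int_{\mathbb R}\mathcal H\Big(\frac{1+\tanh u}2\Big)du.$$
This is at most $\varepsilon$ for large $b$. Subadditivity of entropy gives $\phi(b)\ge-\varepsilon$. ∎

## 8. Decorrelation by pinning

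### 8.1. A chaos estimate

The probability $P_{J,\zeta}(x)$ is invariant under two operations.

- A *gauge flip* at $i$ negates $\zeta_i$, $x_i$, and the signs of the nonloop entries of $\xi$ that meet $i$.
- A *rewiring* moves one end of an entry from $a\in A$ to $a'\in A$, and multiplies its sign by $\zeta_a\zeta_{a'}$.

A function has *charge* $T\subset[N]$ if it is invariant under rewirings, and a gauge flip at $i$ multiplies it by $(-1)^{\mathbb I\{i\in T\}}$. Gibbs averaging preserves charge. For a nonloop $e=(i,j)$, the functions $D_e$, $U_{t,e}$ and $Y_e$ have charge $\{i,j\}$.

Put
$$\eta=\exp(-\sqrt{\log p}\,\log c),\qquad\rho=\exp(-\varepsilon\sqrt{\log p}/30).$$
By (A1), $\eta=p^{-o(1)}$, and $\rho$ is eventually smaller than every fixed power of $1/c$.

**Lemma 5 (Chaos under pinning).** *For large $p$, if $f(\xi,\zeta)$ is bounded by $1$ and has charge $T$ with $|T|\le\eta N$, then $\mathbb E\bar f^2\le\rho^{|T|}$.*

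*Proof.* We may assume $k=|T|\ge1$. For fixed pairs $(e_t)$ and fixed $\zeta$, expand in the signs:
$$f=\sum_{S\subset[m]}\hat f(S)\prod_{t\in S}s_t.$$
The coefficients of $\bar f$ are $\mathbb E_\zeta\hat f(S)$. The law of $\zeta$ is invariant under gauge flips. So these coefficients vanish unless $S$ is a *$T$-join*, meaning that its set of odd-degree nodes is $T$. In particular, we may assume that $k$ is even.

Let $V(S)$ be the set of nodes outside $T$ met by $S$, and put $L=\lfloor\sqrt{\log p}/10\rfloor$.

*Small joins are unlikely to exist.* Suppose some $T$-join has $|V(S)|<Lk$. A minimal $T$-join inside it is a forest with fewer than $(L+1)k$ edges. That forest is the edge-disjoint union of $k/2$ paths pairing the nodes of $T$.

There are at most $k^{k/2}$ pairings and $2^{(L+1)k}$ choices of path lengths. In the expected number of such systems, a path of length $j$ contributes a factor at most $N^{j-1}(2m/N^2)^j\le c^j/N$. The probability that a small join exists is therefore at most
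$$(k/N)^{k/2}(2c)^{(L+1)k}\le\eta^{k/4}.$$

When there is no small join, split $\mathbb E_\zeta\hat f(S)$ according to whether $|A\cap V(S)|\le k$.

*Few pinned nodes.* Over $\zeta$, this event has probability at most
$$2^k\,\mathbb E2^{-|A\cap V(S)|}\le(2e^{-\varepsilon L/2})^k.$$
By Cauchy–Schwarz and Parseval, the squares of the first parts sum to at most the same quantity.

*Many pinned nodes.* The expected sum of squares of the second parts is at most
$$\mathbb E\sum_S\hat f(S)^2\,\mathbb I\{S\text{ is a }T\text{-join},\ |A\cap V(S)|>k\}.\tag{11}$$
Let $A_0=A\setminus T$. Condition on $\zeta$, on which of the $2m$ ends lie in $A_0$, and on the positions of the other ends. A rewiring changes $\hat f(S)$ only by a sign, so $\hat f(S)^2$ is now determined.

The ends of $S$ in $A_0$, say $j$ of them, are still independent and uniform in $A_0$. The event in (11) requires that each node of $A_0$ receive an even number of them, and that $j\ge2k$. Let $\chi$ be the mean of $|A_0|$ independent random signs. The probability that all multiplicities are even is
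$$\mathbb E\chi^j\le\mathbb E\chi^{2k}\le(2k/|A_0|)^k.$$
Also, $|A_0|\ge\varepsilon N/2$ except with probability $e^{-\Omega(N)}$. Using Parseval again and collecting the terms,
$$\mathbb E\bar f^2\le\eta^{k/4}+2(2e^{-\varepsilon L/2})^k+2(4\eta/\varepsilon)^k+e^{-\Omega(N)}\le\rho^k.\qquad∎$$

### 8.2. Proof of Lemma 3

Given $(\xi,\zeta,X)$, draw $X'$ from the distribution $\mathbb E[P_{J,\zeta}\mid\mathcal F_t]$. Then
$$\bar U_t=\mathbb E[XX^\top\mid\xi]-\mathbb E[X'X'^\top\mid\xi].$$
Let $V$ be either $X$ or $X'$, and put $C=\mathbb E[VV^\top\mid\xi]$. In both cases $\mathbb E[\prod_{i\in T}V_i\mid\xi,\zeta]$ has charge $T$.

Let $d=\lfloor\eta N/2\rfloor$, and let $\widetilde V$ be an independent copy of $V$ given $\xi$. Draw $2d$ independent uniform nodes, and let $T$ be the set of nodes drawn an odd number of times. Each draw repeats an earlier one with conditional probability at most $\eta$. Also, $|T|$ is at least $2d$ minus twice the number of repeats. Expanding the power and using Lemma 5,
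$$\mathbb E(V\cdot\widetilde V/N)^{2d}\le\mathbb E\rho^{|T|}\le\rho^{2d}(1+\eta\rho^{-2})^{2d}\le(2\rho)^{2d}.$$

We next use the argument behind the Welch bound [21]. Fix $\xi$, and let $\Pi$ project onto the top $d$ eigenvectors of $C$. The matrix
$$\mathbb E\big[(\Pi V)^{\otimes d}((\Pi V)^{\otimes d})^\top\mid\xi\big]$$
has rank at most $\binom{2d-1}d\le4^d$. By Jensen's inequality, its trace is at least $(\operatorname{tr}\Pi C)^d$. Its squared Frobenius norm is at most that of the same matrix without $\Pi$, which equals $\mathbb E[(V\cdot\widetilde V)^{2d}\mid\xi]$. Therefore
$$4^{-d}(\operatorname{tr}\Pi C)^{2d}\le\mathbb E[(V\cdot\widetilde V)^{2d}\mid\xi],$$
and so $\mathbb E\operatorname{tr}\Pi C\le4\rho N$.

The set of nodes with $(\Pi C)_{ii}>1/c$ thus has expected size at most $4c\rho N=o(N/c)$. Away from this set, all entries of the positive semidefinite matrix $\Pi C$ are at most $1/c$ in absolute value.

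The matrix $C-\Pi C$ has eigenvalues in $[0,N/d]$ and trace at most $N$. Hence at most $c^2N^2/d=p^{1+o(1)}$ of its entries exceed $1/c$ in absolute value. Combining the two choices of $V$ proves the lemma. ∎

## 9. Scores of edges: proof of Lemma 4

### 9.1. Homogeneity

Let $F_e$ be $U_{t_0,e}$ or $Y_e$. Regard $\langle F_e\rangle$, $\langle F_eD_e\rangle$ and $\langle F_e^2\rangle$ as functions of $\zeta$ and of the two arrays $J_{\le t_0}$ and $J_{>t_0}$. By regularity, their derivatives of order at most two are bounded.

For any of these functions $g$, let $g^{(t)}$ denote its value with the $t$th summand of $J$ omitted. Then
$$g=g^{(t)}+w_ts_t\,\partial_{e_t}g^{(t)}+O(w_t^2),\tag{12}$$
where the derivative is in the array that contains entry $t$.

Let $g_e$ be $\langle F_eD_e\rangle$ or $\langle F_e^2\rangle$; both have empty charge. For a fixed nonloop $e'=(i,j)$, the function $\partial_{e'}g_e^{(t)}$ has charge $\{i,j\}$ and does not depend on $\xi_t$. For a loop $e'$ it vanishes. So (12) and Lemma 5 give, uniformly in $e$,
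$$\mathbb E[(\bar g_e-\bar g_e^{(t)})^2\mid e_t]=O(w^2\rho+w^4)=O(w^4).\tag{13}$$

Let $e$ and $e'$ involve four distinct nodes. Condition on which entries of $\xi$ meet these nodes, and on the values of all other entries. By symmetry, $\bar g_e$ and $\bar g_{e'}$ have the same conditional mean. The entries that remain random are independent, and their expected number is $O(c)$. The Efron–Stein inequality and (13) bound both expected conditional variances by $O(cw^4)$. Hence
$$\mathrm{Av}_e\,\mathbb E(\bar g_e-\mathrm{Av}_{e'}\,\bar g_{e'})^2=O(cw^4).$$
By (13), the same holds for $g^{(t)}$. Since $e_t$ is uniform and independent of $\bar g^{(t)}$, another use of (13) gives
$$\mathbb E(\bar g_{e_t}-\mathrm{Av}_e\,\bar g_e)^2=O(cw^4)=O(\log^{-3}p).\tag{14}$$

For $t>t_0$, the function $F_e$ does not depend on entry $t$. The derivative $\partial_e\langle F_e\rangle$ in the array $J_{>t_0}$ is therefore $\langle F_eD_e\rangle$. Apply (12) to $\langle F_{e_t}\rangle$ and average over $\zeta$. By Lemma 5, the first term on the right has mean square $O(\rho+1/N)$, which remains negligible after division by $w_t^2$.

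Now use (13), (14) and $\log(1+u)=u-u^2/2+O(u^3)$. We obtain (2) with
$$\Psi=\mathrm{Av}_e\,\overline{Y_eD_e},\qquad\Phi=\mathrm{Av}_e\,\overline{U_{t_0,e}D_e-\tfrac12U_{t_0,e}^2}.$$

### 9.2. The value of $\Psi$

Since $X_j=\zeta_j$ on $A$,
$$\Psi=\mathbb E_\zeta\Big[\frac{|A|}N\cdot\frac1N\sum_i(1-\langle x_i\rangle^2)\Big]\le1.$$
Let $h_i(x)=\sum_{j\ne i}(J_{ij}+J_{ji})x_j$. For $i\notin A$, conditioning on the other spins gives
$$1-\langle x_i\rangle^2\ge\langle\operatorname{sech}^2h_i(x)\rangle.$$

For fixed $x,x'\in\{\pm1\}^N$, Hoeffding's inequality in the signs gives
$$P\Big[\sum_ix'_ih_i(x)>4\sqrt b\,N\Big]\le e^{-2N}.$$
By a union bound, a.a.s. $\sum_i|h_i(x)|\le4\sqrt b\,N$ for every $x$. Then at most $N/4$ of the fields exceed $16\sqrt b$ in absolute value.

With probability $1-o(1)$ over $\zeta$, we have $\varepsilon/2\le|A|/N\le1/2$. Thus a.a.s.
$$\Psi\ge(1-o(1))\frac\varepsilon8\operatorname{sech}^2(16\sqrt b)\ge\kappa.$$

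### 9.3. The value of $\Phi$

Fix a small $h>0$, choose $t'$ with $\tau_{t'}\to\theta+h$, and put $\Sigma=\sum_{t_0<t\le t'}\ell_t$. By (2),
$$\mathbb E\,|\bar\Sigma/(hN)-\Phi|\to0.\tag{15}$$
By (6) and (7),
$$\mathbb E[\log L_t-\ell_t\mid\mathcal F_{t-1}]=\tfrac12w_t^2\|U_{t-1}-U_{t_0}\|^2+O(w_t^3).$$
The centered increments are $O(w_t)$, so their sum has variance $O(N)$. Since $U_t$ is a martingale,
$$\frac1{hN}\,\mathbb E\Big|\log\frac{Q_{t'}(X)}{Q_{t_0}(X)}-\Sigma\Big|\le\tfrac12\mathbb E\|U_{t'}\|^2-\tfrac12\mathbb E\|U_{t_0}\|^2+o(1).$$

By (8), Lemma 2 and the monotonicity of $\mathbb E\|U_t\|^2$, the upper limit of the right side is at most
$$\frac{\phi(\theta+2h)-\phi(\theta+h)}h-\frac{\phi(\theta)-\phi(\theta-h)}h.$$
This tends to zero with $h$. Lemma 2 also shows that $(hN)^{-1}\log(Q_{t'}(X)/Q_{t_0}(X))$ converges in $L^1$ to $(\phi(\theta+h)-\phi(\theta))/h$. Therefore
$$\lim_{h\to0}\limsup_{p\to\infty}\mathbb E\,|\Sigma/(hN)-\phi'(\theta)|=0.$$
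By Jensen's inequality the same holds for $\bar\Sigma$. Together with (15), this gives $\Phi\to\phi'(\theta)$ in probability. ∎

## 10. Proof of Theorem 1

Put $\xi=\xi(G)$. Over the random rule, $(G,\xi)$ has the joint law of Section 2.3. We first show that $(G,\xi)\in\mathcal L$ a.a.s.

Take the following hint. The map $\Theta$ comes from Lemma 1. The set $\mathcal B$ is the union of the sets in Lemma 3 for $t_1,\dots,t_{k_*}$. The number $\psi$ is $\Psi$ rounded up to a multiple of $1/p$.

We restrict to the a.a.s. event on which Lemmas 1 and 3 apply, $\Psi\ge\kappa$, and $\Phi=v_k+o(1)$ for each choice $t_0=t_k$. Given $(G,\xi)$, the samples are independent. The means of $Y_e^a$, $U^a_{t_k,e}$ and $(U^a_{t_k,e})^2$ differ from their barred values by $o(c^{-1/2})$, uniformly in $e$.

**Condition (L1).** By (3) and the choice of $\gamma$, a pair $e$ satisfies (5) for at most one $(l,s)$ in a given class. When it does, its empirical $Y$-score is at least $\kappa/(4\sqrt c)$ in absolute value. Divide the pairs avoiding $\mathcal B$ into three types.

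1. *Pairs with $|\bar Y_e|\ge\kappa/(8\sqrt c)$.* The variables $\zeta_j$ are orthogonal, so Bessel's inequality gives $\sum_j\bar Y_{(i,j)}^2\le1$. There are at most $64cN/\kappa^2\sim128m/\kappa^2$ such pairs.

2. *Other pairs with $|\bar U_{t_k,e}|\le4/c$.* The exponential of the left side of (4) has mean $(1+o(1/c))^n=p^{o(1)}$. By Markov's inequality, the expected number of candidates of this type is at most $p^{1-\delta/4+o(1)}$.

3. *All remaining pairs.* There are at most $p^{1+o(1)}$ of them, by Lemma 3. By Hoeffding's inequality, each satisfies (5) with probability $e^{-\Omega(n/c)}=p^{-\Omega(1)}$.

The last two types contribute $o(p)$ candidates in expectation. So (L1) holds a.a.s.

**Condition (L2).** Let $t$ be in group $(k,l)$. By (2), (3) and Chebyshev's inequality, both of the following hold outside an event of probability $O(\log^{-3}p)$.

- The conditional mean of the left side of (4) at $\xi_t$ is at least $(1+\delta/3)\log p$.
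- The conditional mean of $s_tY^a_{e_t}$ is within $\gamma/(2\sqrt c)$ of $\psi w_t$.

The summands in (4) are $O(c^{-1/2})$, and $n$ has order $c\log p$. Hoeffding's inequality then shows that $\xi_t$ fails (4) or (5) with probability $p^{-\Omega(1)}$. The expected number of failures is thus $O(m/\log^3p)$.

A.a.s. each node meets at most $2c$ entries of $\xi$, so only $O(N)=O(m/c)$ entries meet $\mathcal B$. Markov's inequality gives (L2).

**Condition (L3).** A.a.s. there are $(2+o(1))m/(\omega\log p)$ edges meeting $V_0$, and $m\le M\le m+O(m/\log^2p)$. The expected number of loops and repeated pairs in $\xi$ is $O(c^2)$. So (L3) holds a.a.s.

**Size of the list.** The following count holds for every value of the samples. There are $e^{o(m)}$ choices in total for:

- the hint;
- the first $m_0$ entries of $\xi'$;
- the exceptional indices in (L2) and their entries;
- the further edges in (L3).

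Choose the remaining entries class by class. Once $\xi'_{\le t_k}$ is chosen, the sets $\mathcal C_{k,l}$ are determined. Each group has at most $2m_k/H$ indices. Write $l(t)$ for the group of $t$. By (L1) and the arithmetic–geometric mean inequality, the number of ways to fill class $k$ is at most
$$\prod_{t\text{ in class }k}\big(1+|\mathcal C_{k,l(t)}|\big)\le(1+2C_0m/H)^{m_k}\le(m/10)^{m_k}.$$
Consequently
$$|\mathcal L|\le e^{o(m)}(m/10)^m=o(m!).\tag{16}$$

**Uniqueness.** Let $(G',\xi')$ satisfy (L3). Suppose $G'$ has $M'\ge m$ bulk edges and $\xi'$ contains $m'\le m$ distinct unordered nonloop pairs. Put $B=\binom N2\ge m$. Bayes' formula for the coupling in Section 2.3 gives
$$P[\xi(G')=\xi']=(2N^2)^{-m}\,\frac{\binom B{M'}}{\binom{B-m'}{M'-m'}}\le(2N^2)^{-m}\,\frac{B^{m'}}{m'!}\le\frac1{m!}.$$

The list $\mathcal L$ depends only on the samples. Given $G$, the samples are independent of $\xi(G')$ for each $G'\ne G$. By (16), the probability that some $G'\neq G$ has $(G',\xi(G'))\in\mathcal L$ is at most $|\mathcal L|/m!=o(1)$.

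The error probability of Algorithm 1, averaged over the random rule, therefore tends to zero. For each $p$, fix a realization of the rule whose error is at most this average. ∎

## References

[1] A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional structure estimation in Ising models: Local separation criterion. *Ann. Statist.* 40 (2012), 1346–1375.

[2] G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: Some observations and algorithms. *APPROX–RANDOM*, 2008.

[3] G. Chandrasekaran and A. R. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.

[4] S. Chatterjee. Spin glass phase at zero temperature in the Edwards–Anderson model. Preprint, 2023.

[5] W.-K. Chen, H. Kim and A. Sen. Disorder chaos in short-range, diluted, and Lévy spin glasses. arXiv:2404.09409.

[6] V. Choi. Minor-embedding in adiabatic quantum computation: I. The parameter setting problem. *Quantum Inf. Process.* 7 (2008).

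[7] B. Chor and O. Goldreich. On the power of two-point based sampling. *J. Complexity* 5 (1989).

[8] T. M. Cover. Broadcast channels. *IEEE Trans. Inform. Theory* 18 (1972).

[9] A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* 45 (2017).

[10] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. arXiv:2311.09197.

[11] F. Guerra and F. L. Toninelli. The high temperature region of the Viana–Bray diluted spin glass model. *J. Stat. Phys.* 115 (2004).

[12] A. Joseph and A. R. Barron. Fast sparse superposition codes have exponentially small error probability for $R<C$. arXiv:1207.2406.

[13] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[15] L. Pósa. Hamiltonian circuits in random graphs. *Discrete Math.* 14 (1976).

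[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).

[17] N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. arXiv:0905.2639.

[18] J. Scarlett and V. Cevher. On the difficulty of selecting Ising models with approximate recovery. arXiv:1602.03647.

[19] K. Shanmugam, R. Tandon, A. G. Dimakis and P. Ravikumar. On the information theoretic limits of learning Ising models. arXiv:1411.1434.

[20] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

[21] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20 (1974).
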